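\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{bm}

\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bT}{\bm{T}}
\newcommand{\bH}{\bm{H}}
\newcommand{\bK}{\bm{K}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bO}{\bm{0}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\Gam}{\bm{\Gamma}}
\newcommand{\Lam}{\bm{\Lambda}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\widetilde{d}}
\newcommand{\lt}{\widetilde{l}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\proof}{\noindent{\bf Proof.}\quad}
\newcommand{\qed}{\hbox{\rule[-2pt]{3pt}{6pt}}}
\newcommand{\dlim}{\stackrel{d}{\rightarrow}}

\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of the Limit Theorem for Wishart Eigenvalues under Block-wise Dispersion of Population Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

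\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Sheena and Takemura. The theorem says that when two blocks of population eigenvalues move infinitely far apart, the normalized eigenvalues of a Wishart matrix converge in distribution to those of two independent Wishart matrices. We multiply the triangular factors of the Wishart matrix in reverse order, and read off the large eigenvalues from this product and the small ones from its inverse. Only Bartlett's decomposition and the continuity of eigenvalues are needed. The same computation gives an error bound, which we apply to testing and interval estimation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\bS$ be a $p\times p$ random matrix with the Wishart distribution $\bW_p(n,\Sig)$. Keep $n$ and $p$ fixed, and let the last $p-m$ eigenvalues of $\Sig$ become negligible relative to the first $m$. Theorem 1 of Sheena and Takemura (2007) states that the eigenvalues of $\bS$ then split into those of two independent Wishart matrices, with $n$ and $n-m$ degrees of freedom. All the procedures of that paper rest on this theorem. The purpose of this paper is to prove it in a few lines.

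The original proof computes the limit of a moment generating function by Lemma 1 of Sheena and Takemura (2006), which extends Takemura and Sheena (2005). That lemma treats eigenvalues and eigenvectors jointly. It requires local coordinates on the orthogonal group, a partition of unity, and a rescaling of the coordinates under the integral sign. For complex Wishart matrices, Bassler et al.\ (2008, Proposition 5.1) derive a related factorization from asymptotics of the eigenvalue density.

The shortest alternative we can assemble from the literature goes through graded matrices. The eigenvalues of such a matrix are approximated by those of successive Schur complements; see Stewart and Zhang (1991), Stewart (2001), and Theorem 3.2 of Usevich and Barthelm\'e (2024). The last result, combined with the distribution of the Schur complement of a Wishart matrix, implies the theorem. This places the difficulty in a singular perturbation theorem, which Usevich and Barthelm\'e prove with Rellich's analytic eigendecomposition and limits of regularized inverses. Both this route and the original one also describe eigenvectors, which the theorem does not concern.

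The difficulty is that the small eigenvalues collapse to zero on the scale of the large ones, while on their own scale the matrix diverges. On that scale, however, the \emph{inverse} matrix converges. If we also reverse the triangular factors of $\bS$, the two limits are given by the two diagonal blocks of the triangular factor, whose independence and degrees of freedom can be seen by inspection. Thus we need no eigenvectors, eigenvalue density, Schur complements or perturbation expansion, and no limit is taken under an integral.

The devices themselves are old. The triangular decomposition is due to Bartlett (1933), and its variables already appear as the limit laws in Takemura and Sheena (2005). Reversing triangular factors is a step of the LR algorithm of Rutishauser (1958); Bloemendal and Vir\'ag (2010) reverse a bidiagonal factor of a spiked Wishart matrix. Comparing a triangular matrix with its diagonal blocks, and handling the trailing block by inversion, are familiar in numerical linear algebra (see Mathias and Stewart (1993) and Chandrasekaran and Ipsen (1994)). Our contribution is to combine them so that nothing beyond continuity is left to prove.

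The paper is arranged as follows. Section \ref{sec:limit} fixes the notation and contains the whole proof. Section \ref{sec:inference}, which the proof does not use, treats
1) an error bound in Section \ref{subsec:bound}; \
2) the one-sided test in Section \ref{subsec:test}; \
3) confidence intervals and the test of equality in Section \ref{subsec:interval}.

\section{Limit Distribution of Normalized Sample Eigenvalues}
\label{sec:limit}

Let $n>p-1$, not necessarily an integer, so that $\bS$ is nonsingular with probability one. Its eigenvalues are $l_1\ge\cdots\ge l_p>0$. Write $\Sig=\Gam\Lam\Gam'$, where $\Gam$ is orthogonal, $\Lam=\diag(\lambda_1,\ldots,\lambda_p)$ and $\lambda_1\ge\cdots\ge\lambda_p>0$. Fix $1\le m<p$ and positive numbers $\xi_1,\ldots,\xi_p$, and suppose that
\begin{equation}
\label{eq:param}
\Lam=\diag(\alpha\bXi_1,\beta\bXi_2),\quad
\bXi_1=\diag(\xi_1,\ldots,\xi_m),\quad
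\bXi_2=\diag(\xi_{m+1},\ldots,\xi_p).
\end{equation}
Limits are taken along any sequence of $(\alpha,\beta,\Gam)$ for which $\eps=\beta/\alpha\to0$. The normalized sample eigenvalues are
$$
d_i=l_i/\alpha\quad(i\le m),\qquad d_i=l_i/\beta\quad(i>m).
$$

We use two textbook facts. The first is that the $i$th largest eigenvalue of a symmetric matrix is a continuous function of the matrix.

The second is Bartlett's decomposition (Muirhead (1982), Theorem 3.2.14). Call a lower triangular $p\times p$ matrix $\bT=(t_{ij})$ a \emph{Bartlett matrix with $n$ degrees of freedom} if its entries are independent and
$$
t_{ii}>0,\qquad t_{ii}^2\sim\chi^2(n-i+1),\qquad t_{ij}\sim N(0,1)\quad(j<i).
$$
Then $\bT\bT'\sim\bW_p(n,\bI_p)$. Indeed, the substitution $\bm{A}=\bT\bT'$ has Jacobian $2^p\prod_i t_{ii}^{p-i+1}$, so up to constants it turns the Wishart density $|\bm{A}|^{(n-p-1)/2}e^{-\tr\bm{A}/2}$ into $\prod_i t_{ii}^{n-i}\prod_{j\le i}e^{-t_{ij}^2/2}$.

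For $\bM=\Gam\Lam^{1/2}\bT$ we therefore have $\bM\bM'\sim\bW_p(n,\Sig)$. Since $\bM\bM'$ and $\bM'\bM=\bT'\Lam\bT$ have the same eigenvalues,
\begin{equation}
\label{eq:rep}
\text{the eigenvalues of $\bT'\Lam\bT$ are distributed as those of $\bW_p(n,\Gam\Lam\Gam')$.}
\end{equation}

We state the theorem of Sheena and Takemura (2007) in its joint form, which includes the asymptotic independence of the two blocks.

\begin{theorem}
\label{thm:main}
Let $\dt_1\ge\cdots\ge\dt_m$ and $\dt_{m+1}\ge\cdots\ge\dt_p$ be the eigenvalues of independent matrices with distributions $\bW_m(n,\bXi_1)$ and $\bW_{p-m}(n-m,\bXi_2)$, respectively. Then
$$
(d_1,\ldots,d_p)\dlim(\dt_1,\ldots,\dt_p)\qquad\text{as }\beta/\alpha\to0.
$$
\end{theorem}

\proof
Take one Bartlett matrix $\bT$ for all values of the parameters, and partition it after the $m$th row and column:
$$
\bT=\begin{pmatrix}\bT_{11}&\bO\\ \bT_{21}&\bT_{22}\end{pmatrix},\qquad
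\bT^{-1}=\begin{pmatrix}\bT_{11}^{-1}&\bO\\ \ast&\bT_{22}^{-1}\end{pmatrix}.
$$
By definition, $\bT_{11}$ and $\bT_{22}$ are independent Bartlett matrices with $n$ and $n-m$ degrees of freedom. By (\ref{eq:rep}), we may take $(l_i)_{i\le p}$, $(\dt_i)_{i\le m}$ and $(\dt_i)_{i>m}$ to be the eigenvalues of the positive definite matrices
$$
\bH=\bT'\Lam\bT,\qquad \bH_1=\bT_{11}'\bXi_1\bT_{11},\qquad \bH_2=\bT_{22}'\bXi_2\bT_{22},
$$
respectively. For each value of $\bT$, as $\eps\to0$,
\begin{align}
\label{eq:top}
\alpha^{-1}\bH
&=\bT'\begin{pmatrix}\bXi_1&\bO\\ \bO&\eps\bXi_2\end{pmatrix}\bT
\ \longrightarrow\ \begin{pmatrix}\bH_1&\bO\\ \bO&\bO\end{pmatrix},\\
\label{eq:bottom}
\beta\bH^{-1}
&=\bT^{-1}\begin{pmatrix}\eps\bXi_1^{-1}&\bO\\ \bO&\bXi_2^{-1}\end{pmatrix}(\bT^{-1})'
\ \longrightarrow\ \begin{pmatrix}\bO&\bO\\ \bO&\bH_2^{-1}\end{pmatrix}.
\end{align}
Continuity of the $m$ largest eigenvalues in (\ref{eq:top}) gives $d_i\to\dt_i$ for $i\le m$. Continuity of the $p-m$ largest eigenvalues in (\ref{eq:bottom}) gives $1/d_i\to1/\dt_i>0$ for $i>m$. Hence $(d_1,\ldots,d_p)\to(\dt_1,\ldots,\dt_p)$ almost surely, and so in distribution.
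\hfill\qed

\section{Consequences for Inference on Population Eigenvalues}
\label{sec:inference}

The terms that vanish in (\ref{eq:top}) and (\ref{eq:bottom}) are positive semidefinite and linear in $\eps$. Keeping them, we obtain the direction and the size of the error. Throughout this section $l_1,\ldots,l_p$ are realized as the eigenvalues of $\bH=\bT'\Lam\bT$. The values $\lambda_1\ge\cdots\ge\lambda_p>0$ are arbitrary unless (\ref{eq:param}) is mentioned.

\subsection{Error Bound for a Block of Eigenvalues}
\label{subsec:bound}

We use Weyl's inequality in the following form (Horn and Johnson (1985), Section 4.3). If a positive semidefinite matrix $\bm{B}$ is added to a symmetric matrix, each ordered eigenvalue increases by an amount between $0$ and $\tr\bm{B}$.

Put
$$
\tau=\tr\bT\bT',\qquad \nu=\tr(\bT\bT')^{-1},\qquad \kappa=\tau\nu.
$$
Thus $\tau$ and $\nu$ are the sums of squares of the entries of $\bT$ and $\bT^{-1}$, and $\kappa$ is a finite random variable that does not involve $\Lam$.

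For $0\le a<b\le p$, let $\bT_*$ and $\Lam_*$ be the principal submatrices of $\bT$ and $\Lam$ with indices $a+1,\ldots,b$. Let $\lt_{a+1}\ge\cdots\ge\lt_b$ be the eigenvalues of $\bH_*=\bT_*'\Lam_*\bT_*$. By (\ref{eq:rep}) they are distributed as the eigenvalues of $\bW_{b-a}(n-a,\Lam_*)$. Disjoint blocks of indices give independent matrices $\bH_*$.

\begin{lem}
\label{lem:bound}
With the conventions $\lambda_0=\infty$ and $\lambda_{p+1}=0$,
$$
\Bigl(1+\kappa\frac{\lambda_{a+1}}{\lambda_a}\Bigr)^{-1}
\le\frac{l_i}{\lt_i}\le
1+\kappa\frac{\lambda_{b+1}}{\lambda_b},\qquad a<i\le b.
$$
\end{lem}

\proof
Let $\bT_b$ and $\Lam_b$ be the leading $b\times b$ submatrices, and let $k_1\ge\cdots\ge k_b$ be the eigenvalues of $\bK=\bT_b'\Lam_b\bT_b$. Since $\bT$ is triangular, $\bT_b^{-1}$ and $\bT_*^{-1}$ are submatrices of $\bT^{-1}$. Write $\bm{t}_j'$ for the $j$th row of $\bT$ and $\bm{u}_j$ for the $j$th column of $\bT_b^{-1}$. As in (\ref{eq:top}) and (\ref{eq:bottom}),
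$$
\bH=\diag(\bK,\bO)+\sum_{j>b}\lambda_j\bm{t}_j\bm{t}_j',\qquad
\bK^{-1}=\diag(\bO,\bH_*^{-1})+\sum_{j\le a}\lambda_j^{-1}\bm{u}_j\bm{u}_j'.
$$
The traces of the two sums are at most $\tau\lambda_{b+1}$ and $\nu/\lambda_a$. For $a<i\le b$, Weyl's inequality gives
$$
k_i\le l_i\le k_i+\tau\lambda_{b+1},\qquad
1/\lt_i\le 1/k_i\le 1/\lt_i+\nu/\lambda_a.
$$
Therefore $(1+\lt_i\nu/\lambda_a)^{-1}\le l_i/\lt_i\le1+\tau\lambda_{b+1}/\lt_i$. It remains to insert $\lt_i\le\tr\bH_*\le\tau\lambda_{a+1}$ and $1/\lt_i\le\tr\bH_*^{-1}\le\nu/\lambda_b$.
\hfill\qed

\bigskip
The lemma supplements Theorem \ref{thm:main} in three ways.
\begin{enumerate}
\item Under (\ref{eq:param}), take $(a,b)=(0,m)$ and $(m,p)$. Then $d_i\ge\dt_i$ for $i\le m$ and $d_i\le\dt_i$ for $i>m$. In both cases $d_i/\dt_i=1+O(\beta/\alpha)$ almost surely.

\item Divide $1,\ldots,p$ into any number of consecutive blocks, and let $\lambda_{b+1}/\lambda_b\to0$ at each dividing point $b$. Then $l_i/\lt_i\to1$ almost surely for every $i$, however the $\lambda_i$ vary within the blocks. This contains the eigenvalue part of Theorem 3 of Sheena and Takemura (2006).

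\item The original proof also shows that $E[\exp(\sum_i\theta_id_i)]\to E[\exp(\sum_i\theta_i\dt_i)]$ when all $|\theta_i|<1/(3\bar\xi)$, where $\bar\xi=\max_j\xi_j$. To recover this, note that item 1 gives
$$
\sum_{i=1}^p d_i\le\alpha^{-1}\tr\bH+\tr\bH_2
\le\sum_{j\le m}\xi_j\|\bm{t}_j\|^2+(1+\eps)\sum_{j>m}\xi_j\|\bm{t}_j\|^2
\le(1+\eps)\bar\xi\tau.
$$
Since $\tau\sim\chi^2(np)$, dominated convergence applies whenever all $\theta_i<1/(2\bar\xi)$.
\end{enumerate}

\subsection{Size of the One-sided Test}
\label{subsec:test}

Let $1\le m\le p$ and $\lambda_m^*>0$. The hypothesis $H_0^{(m)}:\lambda_m\ge\lambda_m^*$ is rejected for small $l_m$. Sheena and Takemura (2007, Theorem 2) find the critical point from their limit theorem and a monotonicity theorem of Anderson and Das Gupta (1964). Lemma \ref{lem:bound} supplies both ingredients.

\begin{theorem}
Let $0<\gamma<1$, and let $c$ be the $\gamma$ quantile of the smallest eigenvalue of $\bW_m(n,\lambda_m^*\bI_m)$. Then
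$$
\sup_{H_0^{(m)}}P(l_m\le c)=\gamma.
$$
\end{theorem}

\proof
Take $(a,b)=(0,m)$, and let $w$ be the smallest eigenvalue of $\lambda_m^*\bT_*'\bT_*$. For each $x$, the determinant $|\lambda_m^*\bT_*'\bT_*-x\bI_m|$ is a nonzero polynomial in variables with a joint density. Hence $w$ has no atoms, and $P(w\le c)=\gamma$ by (\ref{eq:rep}).

Under $H_0^{(m)}$ the matrix $\Lam_*-\lambda_m^*\bI_m$ is positive semidefinite. Thus $l_m\ge\lt_m\ge w$, and $P(l_m\le c)\le\gamma$. Conversely, let $\lambda_1=\cdots=\lambda_m=\lambda_m^*$, so that $\lt_m=w$. If $m=p$, then $l_m=w$. If $m<p$, then $l_m\to w$ as $\lambda_{m+1}\to0$, and $P(l_m\le c)\to\gamma$.
\hfill\qed

\subsection{Interval Estimation and Test of Equality}
\label{subsec:interval}

Define $\chi^2_\gamma(k)$ by $P(\chi^2(k)\ge\chi^2_\gamma(k))=\gamma$. Sheena and Takemura (2007) propose the confidence intervals
$$
\lambda_1\le l_1/\chi^2_\gamma(n),\qquad \lambda_p\le l_p/\chi^2_\gamma(n-p+1).
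$$
Lemma \ref{lem:bound} with $(a,b)=(0,1)$ and $(p-1,p)$ reads
$$
t_{11}^2\le\frac{l_1}{\lambda_1}\le t_{11}^2\Bigl(1+\kappa\frac{\lambda_2}{\lambda_1}\Bigr),\qquad
t_{pp}^2\Bigl(1+\kappa\frac{\lambda_p}{\lambda_{p-1}}\Bigr)^{-1}\le\frac{l_p}{\lambda_p}\le t_{pp}^2,
$$
where $t_{11}^2\sim\chi^2(n)$ and $t_{pp}^2\sim\chi^2(n-p+1)$. So the coverage probabilities tend to $\gamma$ as $\lambda_2/\lambda_1\to0$ and $\lambda_p/\lambda_{p-1}\to0$, respectively. For every $\Sig$, the first is at least $\gamma$ and the second is at most $\gamma$. One-sided chi-square bounds for extreme eigenvalues are classical; see Anderson (1965).

Finally, the likelihood ratio test of $\lambda_{m+1}=\cdots=\lambda_p$ uses
$$
V=(p-m)^{p-m}\prod_{i>m}l_i\Big/\Bigl(\sum_{i>m}l_i\Bigr)^{p-m}.
$$
Take $(a,b)=(m,p)$, and let $\widetilde V$ be the same function of the $\lt_i$. Under the hypothesis, $\widetilde V$ is distributed as the sphericity statistic of $\bW_{p-m}(n-m,\bI_{p-m})$. Put $\rho=1+\kappa\lambda_{m+1}/\lambda_m$. Each ratio $l_i/\lt_i$ lies in $[\rho^{-1},1]$, and so does the ratio of the sums. Hence
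$$
|\log V-\log\widetilde V|\le(p-m)\log\rho\le(p-m)\,\kappa\,\lambda_{m+1}/\lambda_m.
$$
This gives the approximation of Sheena and Takemura (2007, Section 3.3) together with a rate. For other work on this testing problem, see Schott (2006, 2012).

\end{document}
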